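# How Much Randomization Does Truthful Elicitation of Imprecise Forecasts Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Chau and Muandet elicit a credal set by drawing the decision-maker's aggregation rule from a continuum of rules, and they argue that no single Pareto efficient rule suffices. We study how far this randomization can be reduced. If scores may be discontinuous, it can be removed: we construct one Lipschitz, Pareto efficient aggregation rule whose bounded tailored score is strictly proper for all credal sets. If scores must be continuous, there is a topological obstruction. On $n$ outcomes, exactly $n$ rules are needed to elicit the convex hull of two distributions. For hulls of $k$ distributions and $n\ge3$, the least number of rules lies between $n+\lceil k/2\rceil-2$ and $n+2k-4$, and on three outcomes it is exactly $\max\{3,k\}$. For arbitrary credal sets on at least three outcomes, finitely many rules never suffice, but countably many do.

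## 1 Introduction

A scoring rule pays a forecaster according to the report and the realized outcome. It is strictly proper if honesty is the only best report (Brier, 1950; Gneiting and Raftery, 2007). Many forecasters, however, do not hold a single distribution. Someone who consults $k$ weather models and cannot choose among them holds the convex hull of $k$ distributions. Such imprecise probabilities (IP) resist classical scoring, even when they are intervals for one event (Seidenfeld et al., 2012).

Singh et al. (2025) bring a decision-maker (DM) into the problem. The DM resolves ambiguity with an aggregation rule, and the forecaster is paid from the utility of the resulting action. Their Theorem 5.4 obtains strict properness by drawing the rule from a distribution with full support on all fixed linear rules. Their Lemma 4.10 states that one Pareto efficient rule is never enough, and they speculate that deterministic scores can do no better.

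This leaves a gap between one rule and a continuum. Each rule in the support is a way of deciding that the DM must be prepared to carry out, so we ask how small the support can be. Table 1 summarizes our answers.

| Beliefs on $n\ge3$ outcomes | Scores | Least number of aggregation rules |
|---|---|---|
| All credal sets | Bounded | $1$ |
| At most two extreme points | Continuous | $n$ |
| At most $k\ge2$ extreme points, $n=3$ | Continuous | $\max\{3,k\}$ |
| At most $k\ge2$ extreme points | Continuous | Between $n+\lceil k/2\rceil-2$ and $n+2k-4$ |
| All credal sets | Continuous | Countably infinite |

*Table 1: The randomization needed for strict properness.*

**Our contributions.**

- We construct a deterministic, strictly proper tailored score for all credal sets. Thus Pareto efficiency alone does not force randomization.
- We prove lower bounds for all continuous scores, tailored or not. The impossibility of scoring intervals with one rule becomes the lowest-dimensional case of a Borsuk–Ulam obstruction.
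- We attain the upper bounds in Table 1 for continuous scores with the Brier utility and fixed linear aggregation. Neither coefficient in $n+2k-4$ can be lowered.

Section 2 fixes notation, and Section 3 defines the size of a scoring scheme. Section 4 gives the deterministic score, and Section 5 treats continuous scores. Sections 6 and 7 discuss earlier work and remaining questions. The main proofs are in the appendix.

## 2 Preliminaries

### 2.1 Credal Sets

Let $\mathcal O$ be a set of $n\ge2$ outcomes and $\Delta(\mathcal O)$ its probability simplex. Write $\bar p$ for the uniform distribution and $H=\{x\in\mathbb R^{\mathcal O}:\sum_o x(o)=0\}$, a space of dimension $d=n-1$. A *payoff* is a vector $f\in\mathbb R^{\mathcal O}$, with expectation $\mathbb E_p[f]=\langle p,f\rangle$. The Euclidean norm is $|\cdot|$.

A *credal set* is a nonempty compact convex subset of $\Delta(\mathcal O)$. Credal sets form a compact metric space $\mathcal K$ under the Hausdorff distance $d_H$. Let $\mathcal K_k$ be the subspace of sets with at most $k$ extreme points.

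### 2.2 Aggregation Rules

**Definition 2.1 (Aggregation Rule).** An aggregation rule assigns a real value $\rho(P,f)$ to each credal set $P$ and payoff $f$, such that $\rho(P,0)=0$ and

$$\min_{p\in P}\mathbb E_p[f-g]\ \le\ \rho(P,f)-\rho(P,g)\ \le\ \max_{p\in P}\mathbb E_p[f-g].\tag{1}$$

Condition (1) says that $\rho$ is Pareto efficient and counts a sure payment at face value. It implies that $\rho(P,f)$ is a weighted average of the numbers $(\mathbb E_p[f])_{p\in P}$, with weights that may depend on those numbers, as in Singh et al. (2025, Definition 4.3). Independence of irrelevant alternatives is automatic, since the value of $f$ does not involve other available payoffs.

The min-max, Hurwicz and utilitarian rules all satisfy (1). So do the *fixed linear* rules $\rho(P,f)=\mathbb E_{\sigma(P)}[f]$, where $\sigma$ is a *selection*, meaning that $\sigma(P)\in P$.

## 3 Scoring Schemes and Their Size

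The DM announces a distribution over aggregation rules and draws one rule after receiving the report. Following Singh et al. (2025), the forecaster aggregates first and then averages over the draw.

**Definition 3.1 (Scoring Scheme).** A scheme of *size* $m$ on a class $\mathcal C\subseteq\mathcal K$ consists of probabilities $\theta_i>0$ summing to one, aggregation rules $\rho_i$ defined on $\mathcal C$, and scores $s_i:\mathcal C\to\mathbb R^{\mathcal O}$, for $1\le i\le m$. The value of report $Q$ under belief $P$ is

$$V^P(Q)=\sum_i\theta_i\,\rho_i\big(P,s_i(Q)\big).$$

The scheme is *strictly proper* if $V^P(P)>V^P(Q)$ for all distinct $P,Q\in\mathcal C$. It is *continuous* if every $s_i$ is continuous. It is *tailored* to a utility $u:\mathcal A\times\mathcal O\to\mathbb R$ if each $s_i(Q)$ equals $u(a,\cdot)$ for an action $a$ maximizing $\rho_i(Q,u(a,\cdot))$.

Countable schemes with uniformly bounded scores are defined in the same way.

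**Definition 3.2.** For $k\ge2$, let $m(n,k)$ be the least size of a continuous strictly proper scheme on $\mathcal K_k$.

All our continuous schemes come from the following observation.

**Lemma 3.3.** *Suppose that continuous selections $(\sigma_i)$ jointly determine every $P\in\mathcal C$. Then the scheme with these fixed linear rules, tailored to the Brier utility $u(a,o)=2a(o)-|a|^2$ on $\mathcal A=\Delta(\mathcal O)$, is continuous and strictly proper.*

Indeed, $\mathbb E_p[u(a,\cdot)]=|p|^2-|p-a|^2$. The optimal action for rule $i$ and report $Q$ is therefore $\sigma_i(Q)$, and

$$V^P(P)-V^P(Q)=\sum_i\theta_i\,|\sigma_i(P)-\sigma_i(Q)|^2 .$$

## 4 Deterministic Strictly Proper IP Scores

We first show that one aggregation rule is enough when the score need not be continuous.

**Theorem 4.1.** *For every $n\ge2$ there are a bounded score $s:\mathcal K\to\mathbb R^{\mathcal O}$, an aggregation rule $\rho$ and a constant $C$ such that:*

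1. *$\rho(P,s(P))>\rho(P,s(Q))$ for all distinct $P,Q\in\mathcal K$;*
2. *$|\rho(P,f)-\rho(Q,f)|\le(C+|f|)\,d_H(P,Q)$ for all $P,Q,f$.*

*In particular, $s$ is a strictly proper tailored score for the action set $\mathcal A=s(\mathcal K)$ and the utility $u(a,o)=a(o)$.*

The score is a portfolio of countably many bets of rapidly decreasing size. A precise forecaster takes a full position on every bet. An imprecise forecaster stops at a bet on which their distributions disagree, and takes a fractional position that encodes the entire credal set. Because of this disagreement, any other position is worse under some distribution in the set.

The rule $\rho$ has no dictator on any non-singleton $P$. A dictator $q\in P$ would rank $s(\{q\})$ above $s(P)$, whereas $\rho(P,\cdot)$ strictly prefers $s(P)$. Thus $\rho$ satisfies all three social choice axioms of Singh et al. (2025).

Consequently, part 2 of their Lemma 4.10 fails for infinite action sets. Such sets are unavoidable, since finitely many actions cannot separate even the precise forecasts. Their proof assumes that $\rho$ orders two incomparable actions in the same way for different credal sets, which Pareto efficiency does not imply. Their Theorem 4.2, which requires honesty to be optimal under every $p\in P$ at once, is unaffected.

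## 5 Continuous Strictly Proper IP Scores

Continuity restores the impossibility for one rule and forces the number of rules to grow.

### 5.1 Lower Bounds

**Theorem 5.1.** *Let $k\ge2$.*

1. *For $n\ge2$, we have $m(n,k)\ge n$.*
2. *For $n\ge3$, we have $m(n,k)\ge\max\{k,\ n+\lceil k/2\rceil-2\}$.*
3. *For $n\ge4$, we have $m(n,k)\ge k+(1-4/n)\big(k-\log_2(k+1)\big)$.*

Counting parameters does not explain part 1. A segment has $2(n-1)$ parameters, fewer than two payoff vectors have. But a forecaster comparing two segments on the same line sees only the slope of each payoff along that line, together with a constant. With fewer than $n$ rules, some line carries two different segments for which all the slopes agree. One of these reports is then the other plus a sure payment, and the two beliefs cannot both strictly prefer honesty.

### 5.2 Constructions

For segments, the bound has a simple matching scheme. The DM draws an outcome $o$ and leans toward the endpoint that finds $o$ more likely:

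$$\sigma_o([p,q])=\frac{p+q}{2}+\frac{q(o)-p(o)}{2}\,(q-p).$$

The average of these $n$ points is the midpoint. Subtracting it gives the matrix $\frac12(q-p)(q-p)^\top$, which determines $q-p$ up to sign. Lemma 3.3 therefore applies.

With more extreme points, the selections must remain continuous while vertices merge or disappear. This can still be arranged with few rules.

**Theorem 5.2.** *Continuous strictly proper schemes, tailored to the Brier utility and using fixed linear rules, exist with the following sizes:*

1. *$n+2k-4$ on $\mathcal K_k$, for all $n,k\ge2$;*
2. *countably infinite on $\mathcal K$;*
3. *$k$ on $\mathcal K_k$, when $n=3$ and $k\ge3$.*

In parts 1 and 2, each rule weights an extreme point by the probability that it maximizes a random linear functional. These rules are Lipschitz in the credal set and need no labeling of its extreme points. Combining the two theorems gives the remaining entries of Table 1.

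**Corollary 5.3.** *For all $n,k\ge2$,*

$$m(n,2)=n,\qquad m(3,k)=\max\{3,k\}.$$

*Any bound $m(n,k)\le an+bk+c$ valid for all $n,k\ge2$ has $a\ge1$ and $b\ge2$. For $n\ge3$, no continuous scheme of finite size is strictly proper on $\mathcal K$.*

## 6 Related Work

The closest work is Singh et al. (2025), whose model of randomized aggregation we use. Seidenfeld et al. (2012) ruled out continuous real-valued strictly proper scores for probability intervals, and Mayo-Wilson and Wheeler (2016) and Schoenfield (2017) proved related results. The case $n=2$ of Theorem 5.1 is a version of that obstruction.

For min-max aggregation, Fröhlich and Williamson (2024) show that every fixed finite decision problem fails strictness, although every false report is penalized in some decision problem. Bailie and Derr (2025) study which properties one min-max problem can elicit. Schervish et al. (2025) use precise scoring rules to elicit sets of probabilities under several IP decision rules. We know of no earlier lower bound on the number of aggregation rules that grows with $n$ or $k$.

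Theorem 4.1 uses the representation of proper scores by threshold bets (Schervish, 1989). It also builds on the known fact that jumps in a proper score can leave incoherent forecasts undominated (Schervish et al., 2009; Pruss, 2023). We use the jumps to accommodate every credal set at once.

Topological obstructions to continuous aggregation go back to Chichilnisky (1980). Our tool is the parametrized Borsuk–Ulam theorem (Dold, 1988). Part 3 of Theorem 5.1 applies known calculations on configuration spaces (Chisholm, 1979; Gromov, 2003; Blagojević et al., 2016), and we claim no new topology there. The constructions use generalized Steiner selections (Dentcheva, 1998), a generic embedding argument in the style of Sauer et al. (1991), and Carathéodory's theorem on trigonometric moments.

## 7 Discussion

The need to randomize comes from continuity of the score. Without continuity, a single aggregation rule can meet the social choice axioms and elicit every credal set. That construction is an existence result: the rule is built for the purpose, and the score stores the report in the digits of a stake. With continuity, the cost for $n\ge3$ is of order $n+k$, so a DM whose forecaster reports finitely many models can randomize over a short list.

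We have not determined $m(n,k)$ exactly when $n\ge4$ and $k\ge3$. For triangles it is one of $n$, $n+1$ and $n+2$. Our finite schemes also restrict reports to $\mathcal K_k$, and we have not studied how the size of a scheme affects the strength of its incentives.

# Appendix

## A Supporting Lemmas

Cohomology has coefficients in $\mathbb F_2$. For a real vector bundle $\eta$, we write $S(\eta)$ for its unit sphere bundle and $w(\eta)=\sum_jw_j(\eta)$ for its total Stiefel–Whitney class. Every base $B$ is a closed connected manifold, possibly a point.

### A.1 A Borsuk–Ulam obstruction to strict properness

**Lemma A.1.** *Let $E\subseteq B\times H$ be a subbundle of rank $a$, and let $\eta$ be a bundle of rank $R\ge1$ over $B$. Let $z\mapsto P_z$ be a continuous map $S(\eta)\to\mathcal K_k$ such that, for every $z$ over $b\in B$,*

$$P_z\subseteq\bar p+E_b\qquad\text{and}\qquad P_z\ne P_{-z}.$$

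*If $\mathcal K_k$ admits a continuous strictly proper scheme of size $m$, then $am\ge R$, and $w(E)^m/w(\eta)$ vanishes in all degrees above $am-R$.*

*Proof.* Let $F_i(z)$ be the orthogonal projection of $s_i(P_z)-s_i(P_{-z})$ onto $E_b$. Then $F=(F_1,\dots,F_m)$ is a continuous fiber-preserving map from $S(\eta)$ to $E^{\oplus m}$, and $F(-z)=-F(z)$.

Suppose that $F(z)=0$. Then $\mathbb E_p[s_i(P_z)-s_i(P_{-z})]$ equals a constant $c_i$ on $\bar p+E_b$, which contains both credal sets. By (1),

$$V^{P_z}(P_z)-V^{P_z}(P_{-z})=\sum_i\theta_ic_i=V^{P_{-z}}(P_z)-V^{P_{-z}}(P_{-z}).$$

Strict properness makes the left side positive and the right side negative. Hence $F$ has no zero.

The rest is the argument of Dold (1988). Let $\lambda$ be the tautological line bundle over the projective bundle $\mathbb P(\eta)$, and let $y=w_1(\lambda)$. The odd map $F$ defines a nowhere-zero section of $\operatorname{Hom}(\lambda,E^{\oplus m})$. The top class of this bundle therefore vanishes:

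$$\sum_jw_j(E^{\oplus m})\,y^{am-j}=0 .\tag{2}$$

The projective bundle theorem gives

$$H^*(\mathbb P(\eta))=H^*(B)[y]\Big/\Big(\sum_jw_j(\eta)\,y^{R-j}\Big).$$

So the monic polynomial in (2) is divisible by $\sum_jw_j(\eta)y^{R-j}$ in $H^*(B)[y]$. Thus $am\ge R$, and the quotient is $\sum_{j\le am-R}q_jy^{am-R-j}$ with $q_j\in H^j(B)$. Substituting $y=1$ in this polynomial identity gives $w(E)^m=w(\eta)\sum_jq_j$. ∎

### A.2 Fourier coordinates for polygons

A *polygon* is the convex hull of a nonempty finite subset of $\mathbb C$. Its edge measure $\mu_G$ has an atom at the outer normal angle of each edge of $G$, with mass equal to the edge's length. A segment has two edges and a point has none. Put

$$S_j(G)=\int e^{\mathrm ij\tau}\,d\mu_G(\tau).$$

Since the boundary closes up, $S_1=S_{-1}=0$. The Steiner point $c(G)$ is the average of the vertices, weighted by their exterior angles divided by $2\pi$. Both $c$ and the $S_j$ are Hausdorff continuous, and $c$ commutes with similarities (Schneider, 2014).

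**Lemma A.2.** *For $k\ge2$, the map $\Phi=(c,S_2,\dots,S_k)$ is a homeomorphism from the polygons with at most $k$ vertices onto $\mathbb C^k$. Its coordinates satisfy $\Phi_j(-G)=(-1)^j\Phi_j(G)$ and $\Phi_j(\overline G)=\overline{\Phi_j(G)}$, where the bar denotes complex conjugation.*

*Proof.* Arranging edges in order of angle identifies such polygons, up to translation, with nonnegative measures that have at most $k$ atoms and satisfy $S_1=0$.

Carathéodory's theorem states that for every $(z_1,\dots,z_k)\in\mathbb C^k$ there is exactly one nonnegative measure $\mu$ on the circle with at most $k$ atoms and $\int e^{\mathrm ij\tau}d\mu=z_j$ for $1\le j\le k$ (Grenander and Szegő, 1958, §4.1). The Steiner point fixes the translation, so $\Phi$ is a continuous bijection.

The map $\Phi$ is positively homogeneous and has no zero on the compact set of these polygons with $\max_{v\in G}|v|=1$. It is therefore proper, and hence a homeomorphism. The two symmetries follow from the definitions. ∎

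## B Proof of Results in Section 4

### B.1 Proof of Theorem 4.1

**Part I: The score.** Let $o_1,o_2,\dots$ run cyclically through $\mathcal O$. We list bets $\ell_1,\ell_2,\dots\in\mathbb R^{\mathcal O}$ in consecutive blocks. If $J$ bets precede block $r$, put $N_r=2r(J+1)$. Block $r$ consists of the $N_r$ bets with expectations

$$\mathbb E_p[\ell]=p(o_r)-\frac{b-1/2}{N_r},\qquad b=1,\dots,N_r .$$

For $\ell_j$ in block $r$, put $\delta_j=1/(2N_r)$. Define weights by $\omega_1=1$ and $\omega_{j+1}=\omega_j\delta_j/8$. Then

$$|\mathbb E_p[\ell_j]|\le1,\qquad \sum_{i>j}\omega_i\le\frac{\omega_j\delta_j}{4}.\tag{3}$$

Every nonempty compact metric space is a continuous image of the Cantor set. Fix a Cantor set $T\subseteq[\frac14,\frac12]$ and a continuous surjection $\gamma:T\to\mathcal K$.

Call a payoff $f=\sum_{i\le j}\omega_it_i\ell_i$ a *$j$-portfolio for $P$* if the following hold:

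- $t_1,\dots,t_{j-1}\in\{-1,1\}$, $\ t_j\in T$ and $\gamma(t_j)=P$;
- there are $p^+,p^-\in P$ with $\mathbb E_{p^\pm}[\ell_j]=\pm\delta_j$ and $t_i\,\mathbb E_{p^\pm}[\ell_i]\ge0$ for all $i<j$.

We call the $t_i$ *stakes* and set $t_i=0$ for $i>j$. For fixed $j$, these are closed conditions on a compact set of parameters. The set of pairs $(P,f)$ satisfying them is therefore compact.

For a non-singleton $P$, let $r=r(P)$ be the first index for which $p(o_r)$ varies by at least $1/r$ over $P$. Choose a segment in $P$ along which it varies that much. The $J$ earlier bets have affine expectations, so the segment splits into at most $J+1$ pieces on each of which none of them takes both signs.

On one piece, $p(o_r)$ varies by at least $1/(r(J+1))=2/N_r$. That piece contains points $p^-,p^+$ with $p^-(o_r)=(b-1)/N_r$ and $p^+(o_r)=b/N_r$ for some $b$. Let $\ell_j$ be the $b$-th bet of block $r$. No other bet of this block changes sign between $p^-$ and $p^+$. Hence $P$ has a $j$-portfolio with $j$ in block $r(P)$. Choose one and call it $s(P)$.

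For singletons, put $s(\{p\})=\sum_{i\ge1}\omega_it_i\ell_i$, where $t_i=1$ if $\mathbb E_p[\ell_i]\ge0$ and $t_i=-1$ otherwise. The score $s$ is bounded.

**Part II: Truthful payoffs and their limits are undominated.** Let $\Gamma$ be the closure of the graph of $s$ in $\mathcal K\times\mathbb R^{\mathcal O}$. It is compact. We claim that

$$\max_{p\in P}\mathbb E_p[f-s(Q)]>0\qquad\text{for all }(P,f)\in\Gamma\text{ and }Q\ne P.\tag{4}$$

Take $P_\nu\to P$ with $s(P_\nu)\to f$, and let $t_i'\in[-1,1]$ be the stakes of $s(Q)$.

*Case 1: $P$ is not a singleton.* For some $r$, the coordinate $p(o_r)$ varies by more than $1/r$ over $P$. Thus $r(P_\nu)\le r$ eventually. By compactness, $f$ is a $j$-portfolio for $P$ for some $j$. Let $t_i$ and $p^\pm$ be as in that definition.

At both $p^+$ and $p^-$, every bet $i<j$ contributes a nonnegative amount to the expectation of $f-s(Q)$. At one of these points, bet $j$ contributes $\omega_j\delta_j|t_j-t'_j|$. There are two possibilities.

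- Suppose that $s(Q)$ was chosen as a $j'$-portfolio with $j'\le j$. Then later bets contribute nothing. Also $t_j'\ne t_j$, because either $t'_j=0$ or $\gamma(t'_j)=Q\ne P$.
- Otherwise $t'_j=\pm1$, so bet $j$ contributes at least $\omega_j\delta_j/2$. By (3), later bets subtract at most $\omega_j\delta_j/4$.

In both cases (4) follows.

*Case 2: $P=\{p\}$.* Fix $i$ with $\mathbb E_p[\ell_i]\ne0$. For large $\nu$, the set $P_\nu$ is too small to have a $j$-portfolio with $j\le i$, and the expectation of $\ell_i$ has the sign of $\mathbb E_p[\ell_i]$ throughout $P_\nu$. The $i$-th stake of $s(P_\nu)$ is then that sign. Dominated convergence gives

$$\mathbb E_p[f]=\sum_i\omega_i\,|\mathbb E_p[\ell_i]| .$$

Each term is at least the corresponding term of $\mathbb E_p[s(Q)]$, and at least one is strictly larger. If $Q=\{q\}$, this is because the thresholds for each outcome are dense, so some bet has strictly opposite signs at $p$ and $q$. If $Q$ is not a singleton, its stakes are eventually zero, whereas every block contains a bet with $\mathbb E_p[\ell_i]\neq0$. This proves (4).

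On the graph of $s$, the weak form of (4) also holds for $Q=P$. Passing to limits gives

$$\min_{p\in R}\mathbb E_p[s(Q)-f]\le0\qquad\text{for all }(R,f)\in\Gamma\text{ and }Q\in\mathcal K.\tag{5}$$

**Part III: The aggregation rule.** Fix $L>\operatorname{diam}s(\mathcal K)$ and define

$$\tilde\rho(P,g)=\max_{(R,f)\in\Gamma}\Big\{\min_{p\in P}\mathbb E_p[g-f]-L\,d_H(P,R)\Big\},\qquad \rho(P,g)=\tilde\rho(P,g)-\tilde\rho(P,0).$$

Each expression in braces satisfies (1) as a function of $g$, and is Lipschitz in $P$ with constant $|g|+|f|+L$. These properties survive taking a maximum. Hence $\rho$ is an aggregation rule satisfying part 2 of the theorem.

The choice $(R,f)=(P,s(P))$ shows that $\tilde\rho(P,s(P))\ge0$. Now let $Q\ne P$, and let $(R,f)$ attain the maximum defining $\tilde\rho(P,s(Q))$. If $R=P$, this maximum is negative by (4). If $R\ne P$, then (5) bounds it by

$$\big(|s(Q)-f|-L\big)\,d_H(P,R)<0 .$$

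Thus $\rho(P,s(P))>\rho(P,s(Q))$. ∎

## C Proof of Results in Section 5

### C.1 Proof of Theorem 5.1

Suppose that a continuous strictly proper scheme of size $m$ exists on $\mathcal K_k$. We apply Lemma A.1 to several compact families. In each, $\kappa>0$ is small enough that all the sets lie in the simplex.

**Part I: Segments.** Let $B=\mathbb{RP}^{d-1}$ be the space of lines in $H$, let $E$ be its tautological bundle, and let $\eta=E\oplus\mathbb R$. For $z=(x,t)\in S(\eta)$ over a line spanned by a unit vector $v$, put

$$P_z=\bar p+\kappa\big(x+(2+t)[-v,v]\big).$$

This does not depend on the sign of $v$. The midpoint and length of $P_z$ determine $x$ and $t$, so $P_z\neq P_{-z}$.

By Lemma A.1, $m\ge2$ and $(1+w_1(E))^{m-1}$ vanishes above degree $m-2$. Thus $w_1(E)^{m-1}=0$. Since $w_1(E)^{d-1}\ne0$, we obtain $m\ge d+1=n$.

**Part II: Polygons.** Let $d\ge2$. First take $B$ to be a point, $E$ a plane in $H$ identified with $\mathbb C$, and $\eta=\mathbb C^k$. With $P_z=\bar p+\kappa\,\Phi^{-1}(z)$, Lemmas A.1 and A.2 give $2m\ge2k$.

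Next we let the plane vary. Let $B$ be the manifold of ordered pairs $(L_1,L_2)$ of orthogonal lines in $H$, and put

$$E=L_1\oplus L_2,\qquad r=\lceil k/2\rceil,\qquad \eta=E^{\oplus r}\oplus\mathbb R .$$

Given $z=(x_1,\dots,x_r,t)\in S(\eta)$ over $b$, choose unit vectors in $L_1$ and $L_2$. Identify $E_b$ with $\mathbb C$ by sending them to $1$ and $\mathrm i$. Let $G_z\subseteq E_b$ be the polygon with

$$\Phi_{2l-1}(G_z)=x_l\quad(1\le l\le r),\qquad \Phi_2(G_z)=t,$$

and all other coordinates zero.

A different choice of unit vectors changes the identification by negation, conjugation, or both. By Lemma A.2, these maps act on the odd coordinates exactly as they act on $\mathbb C$, and they fix real even coordinates. So $G_z$ is well defined as a subset of $E_b$. It is continuous in $z$, since the unit vectors can locally be chosen continuously. Also $G_z\ne G_{-z}$, since their coordinates differ.

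Apply Lemma A.1 to $P_z=\bar p+\kappa G_z$. It gives $m>r$, and $w(E)^{m-r}$ vanishes above degree $2(m-r)-1$. Writing $e_i=w_1(L_i)$, we get

$$(e_1e_2)^{m-r}=w_2(E)^{m-r}=0 .$$

The manifold $B$ is the projective bundle of $L_1^\perp$ over $\mathbb{RP}^{d-1}$. Its cohomology therefore has the basis $e_1^ie_2^j$ with $0\le i\le d-1$ and $0\le j\le d-2$. In particular $(e_1e_2)^{d-2}\ne0$. Hence $m-r\ge d-1=n-2$.

**Part III: Many extreme points.** Let $n\ge4$. Let $D\ge2$ be the largest power of two with $D\le n-2$, and put $a=D+1$. Then $n/2<a\le d$. We use the following theorem of Blagojević et al. (2016, Theorem 3.1):

> If $D\ge2$ is a power of two, every positive-degree class $x$ in the mod 2 cohomology of the space of $k$-point subsets of $\mathbb R^D$ satisfies $x^D=0$.

Write $k$ as a sum of $\alpha\le\log_2(k+1)$ distinct powers of two. Take a forest of complete binary trees with those numbers of leaves. It has $N=k-\alpha$ internal nodes, and its group $\mathfrak G$ of rooted automorphisms has order $2^N$.

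For an internal node $v$, let $\chi_v$ be the function on leaves that equals $1$ on left descendants of $v$, $-1$ on right descendants, and $0$ elsewhere. Given unit vectors $y_v\in\mathbb R^D$, place leaf $l$ at

$$x_l=x^0_l+\sum_v3^{-\operatorname{depth}(v)}\chi_v(l)\,y_v .$$

Here $x_l^0$ depends only on the tree containing $l$, and different trees have widely separated offsets. Two leaves whose last common ancestor has depth $h$ are at distance at least $3^{-h}$. So the $k$ points are distinct.

The group $\mathfrak G$ permutes the $\chi_v$ up to sign and preserves depth. It therefore acts on this space of configurations $(S^{D-1})^N$, and it acts freely because the points are distinct. Let $B$ be the quotient, and let $\xi$ be the rank-$k$ bundle of real functions on the leaves. Then $\xi$ is the sum of a trivial bundle and the rank-$N$ bundle $W$ spanned by the $\chi_v$.

Let $y_v'$ consist of the first $D-1$ coordinates of $y_v$. The expression $\sum_v\chi_v\otimes y_v'$ defines a section of $W^{\oplus(D-1)}$. Before taking the quotient it has $2^N$ zeros, all nondegenerate, so it has exactly one zero on $B$. Hence $w_N(W)^{D-1}\ne0$.

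The bundle $\xi$ is pulled back from the space of $k$-point subsets, so the quoted theorem gives $w(\xi)^D=1$. Therefore

$$w(\xi)^{-a}=w(\xi)^{D-1}\quad\text{is nonzero in degree }(D-1)N.\tag{6}$$

Fix an $a$-dimensional subspace $E\cong\mathbb R^D\times\mathbb R$ of $H$, viewed as a trivial bundle, and put $\eta=\xi\otimes E$. An element $z\in S(\eta)$ assigns a vector $z_l\in E$ to each leaf. Define

$$P_z=\bar p+\kappa\operatorname{conv}\big\{(x_l,|x_l|^2)+\varepsilon z_l\big\}_l .$$

The unperturbed points are distinct and lie on a paraboloid. By compactness, for small fixed $\varepsilon>0$ all $k$ perturbed points are extreme, and each is closest to its own unperturbed point. Hence $P_z\ne P_{-z}$.

Lemma A.1 and (6) now give $a(m-k)\ge(D-1)N=(a-2)(k-\alpha)$. Since $a>n/2$, part 3 follows. ∎

### C.2 Proof of Theorem 5.2

By Lemma 3.3, it suffices to find continuous selections that jointly determine the credal set. Translate by $-\bar p$, so that all sets lie in $H$.

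**Part I: Countably many selections for $\mathcal K$.** Let $h_P(z)=\max_{p\in P}\langle p,z\rangle$ for $z\in H$. For almost every $z$, the gradient $\nabla h_P(z)$ is the unique maximizer. Every compactly supported $C^1$ probability density $\varphi$ on $H$ thus defines a selection

$$\sigma_\varphi(P)=\int\varphi\,\nabla h_P\,dz=-\int h_P\,\nabla\varphi\,dz .$$

The first expression shows that $\sigma_\varphi(P)\in P$. The second shows that $\sigma_\varphi$ is Lipschitz.

Let $U$ be the open unit ball of $H$. Fix such a density $\varphi_0$ with $\varphi_0\ge c_0>0$ on $U$, and write $\sigma_0=\sigma_{\varphi_0}$. Choose mean-zero functions $\psi_1,\psi_2,\ldots\in C_c^\infty(U)$ whose span is uniformly dense among all such functions. Scale them so that $\sum_j\|\psi_j\|_{C^1}\le c_0$. A bounded function orthogonal to every $\psi_j$ is almost everywhere constant on $U$.

For a difference $g$ of support functions, put

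$$a_j(g)=\int\psi_j\,\nabla g\,dz\in H,\qquad E(g)=\operatorname{span}\{a_j(g):j\ge1\}.$$

Suppose that $\sigma_0(P)=\sigma_0(Q)$, and let $g=h_P-h_Q$. If $v\perp E(g)$, then $\partial_vg$ is almost everywhere constant on $U$, and hence on $H$ by homogeneity. The constant is zero, because $\int\varphi_0\nabla g\,dz=0$. Since $g$ is Lipschitz, it is constant along $v$. Writing $\pi$ for the orthogonal projection onto $E(g)$, we conclude that

$$g=g\circ\pi=h_{\pi P}-h_{\pi Q}.\tag{7}$$

In particular, $E(g)=\{0\}$ forces $P=Q$. The selections $\sigma_0$ and $\sigma_{\varphi_0+\psi_j}$, $j\ge1$, therefore determine every credal set. This proves part 2.

**Part II: $n+2k-4$ selections for $\mathcal K_k$.** Put $M=d+2k-4$. Draw $t_{ij}$ independently and uniformly from $[-1,1]$, and define the $C^1$ probability densities

$$\varphi_i=\varphi_0+\sum_jt_{ij}\psi_j,\qquad 1\le i\le M .$$

We show that, almost surely, the $M+1=n+2k-4$ selections $\sigma_0,\sigma_{\varphi_1},\dots,\sigma_{\varphi_M}$ determine every member of $\mathcal K_k$.

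Suppose that they agree on distinct $P,Q\in\mathcal K_k$. Then $g=h_P-h_Q$ satisfies

$$\sum_jt_{ij}\,a_j(g)=0\qquad(1\le i\le M),\tag{8}$$

and $e=\dim E(g)\ge1$. We first place $g$ in a family of dimension less than $eM$.

For a polytope $A\subset H$, let $\hat h_A=h_A-\langle\sigma_0(A),\cdot\rangle$. This function is unchanged by translating $A$ and is positively homogeneous in $A$. By (7) and $\int\varphi_0\nabla g\,dz=0$, we have $g=\hat h_{\pi P}-\hat h_{\pi Q}$. After translating the two projected polytopes separately and rescaling, we find that $g$ is a nonzero multiple of some $g_x$ with $x\in X_e$, where the families are defined as follows.

- $X_1$ is the unit sphere of $H$, and $g_v=\hat h_{[0,v]}$. Its dimension is $d-1<M$.
- For $2\le e\le d$, a point $x\in X_e$ is an $e$-dimensional subspace $E\subseteq H$ together with a unit vector $(p_2,\dots,p_k,q_2,\dots,q_k)\in E^{2k-2}$. We set
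$$g_x=\hat h_{\operatorname{conv}\{0,p_2,\dots,p_k\}}-\hat h_{\operatorname{conv}\{0,q_2,\dots,q_k\}} .$$
The dimension of $X_e$ is $e(d-e)+e(2k-2)-1<eM$.

Each $X_e$ is a compact smooth manifold, and $x\mapsto g_x|_U$ is Lipschitz in the supremum norm. By integration by parts, the map

$$F(x)=\Big(\sum_jt_{ij}\,a_j(g_x)\Big)_{i\le M}$$

is Lipschitz with a constant independent of the $t_{ij}$. In view of (8), it remains to show that $F$ almost surely has no zero on $\{x\in X_e:\dim E(g_x)\ge e\}$.

This set is a countable union of compact sets $Y$, on each of which some fixed $e$ of the vectors $a_j(g_x)$ have Gram determinant bounded away from zero. These vectors are also bounded. Conditioning on all the other coefficients, and using the independence of the $M$ rows, gives

$$\Pr\big(|F(x)|\le\delta\big)=O(\delta^{eM})\qquad\text{uniformly for }x\in Y .$$

Take a $\delta$-net in $Y$ with $O(\delta^{-\dim X_e})$ points. A zero of $F$ on $Y$ forces $|F|=O(\delta)$ at a net point. This has probability $O(\delta^{eM-\dim X_e})$, which tends to zero with $\delta$. A countable union over $e$ and $Y$ proves part 1.

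**Part III: $k$ selections on three outcomes.** Identify $H$ with $\mathbb C$, and let $k\ge3$. For a real $2\pi$-periodic function $f$ and a polygon $G$, put

$$I_f(G)=\int f(\tau)\,e^{\mathrm i\tau}\,d\mu_G(\tau).$$

List the vertices $v_l$ counterclockwise, and let $\tau_l$ be the outer normal angle of the edge from $v_l$ to $v_{l+1}$. That edge vector is $\mathrm ie^{\mathrm i\tau_l}$ times its length. Summation by parts around the polygon gives

$$c(G)+\mathrm i\kappa I_f(G)=\sum_l\Big[\frac{\tau_l-\tau_{l-1}}{2\pi}-\kappa\big(f(\tau_l)-f(\tau_{l-1})\big)\Big]v_l .\tag{9}$$

The coefficients sum to one. For $\kappa=1/(4\pi k)$ and any $2k$-Lipschitz $f$ they are nonnegative, so (9) is a point of $G$. This remains true if $f$ depends on $G$.

Define continuous functions of $G$ by

$$T_1=S_2+|S_2|+S_3,\qquad T_2=\mathrm i\,(S_2-|S_2|-S_3),\qquad T_j=S_{j+1}+\overline{S_{j-1}}\quad(3\le j\le k-1).$$

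They vanish when $G$ is a point. For every other $G$, we show that each equals $I_f(G)$ for some $2k$-Lipschitz $f$.

For $j\ge3$, take $f(\tau)=2\cos(j\tau)$. The first two functions have the form $\zeta S_2+\bar\zeta|S_2|+\bar\zeta S_3$ with $\zeta\in\{1,\mathrm i\}$. Since $S_{-1}=0$, the last term is $I_f$ for the $4$-Lipschitz function $f(\tau)=2\operatorname{Re}(\bar\zeta e^{2\mathrm i\tau})$. For the other two terms, write $S_2=|S_2|e^{2\mathrm i\beta}$. Then

$$\zeta S_2+\bar\zeta|S_2|=2|S_2|\operatorname{Re}(\zeta e^{\mathrm i\beta})\,e^{\mathrm i\beta},\qquad I_{2t\cos(\cdot-\beta)}=t\,(|S_2|+S_0)\,e^{\mathrm i\beta}.$$

Since $|S_2|\le S_0$, these agree for some real $t$ with $|t|\le1$. The total Lipschitz constant is at most $6\le2k$.

Thus $c$ and $c+\mathrm i\kappa T_j$, for $1\le j\le k-1$, are $k$ continuous selections. They determine $S_2=(T_1-\mathrm iT_2)/2$, then $S_3$, and then $S_4,\dots,S_k$ in turn. By Lemma A.2 they determine $G$, which proves part 3. ∎
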